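\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Less Regret via Localized Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The per-coordinate regret bound of Streeter and McMahan charges each gradient in proportion to the full width of the feasible set. We give an algorithm, with no tuning parameters, that is charged only for the part of the set that is nearly optimal for the losses seen so far. On every compact convex set its bound is at most $1/\sqrt2$ times the per-coordinate bound, and this constant is optimal. The new bound can be $O(1)$ when the old one is $\Omega(\sqrt T)$, and it gives fast rates on adversarial sequences from growth of the cumulative loss alone. We prove matching lower bounds and extend the approach to matrix preconditioners.
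\end{abstract}

\section{Introduction}

Per-coordinate learning rates are a standard tool in large-scale learning. Their theory starts from a theorem of Streeter and McMahan \cite[Theorem 3]{sm}, obtained independently by Duchi et al.~\cite{dhs}. On a box with side lengths $D_i$, gradient descent with adaptive per-coordinate rates has regret at most
\begin{equation}\label{eq:old}
\sqrt2\,\sum_{i=1}^n R^i_{\min},
\qquad\text{where}\quad
R^i_{\min}=D_i\Big(\sum_{t=1}^T g_{t,i}^2\Big)^{1/2}
\end{equation}
is the standard regret bound for coordinate $i$, optimized in hindsight over the learning rates.

This bound adapts to the gradients, but the widths $D_i$ are fixed before any data arrives. The losses may soon rule out nearly all values of a coordinate, yet later gradients are still multiplied by its whole range. Existing ways to profit from such a situation typically require curvature of the individual losses, a stochastic model, or a leader that moves very little (see \S\ref{sec:related}).

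We show that the widths can adapt as well, with none of these assumptions. Our algorithm keeps a learning rate for every \emph{value} $\theta$ of every coordinate. A gradient counts toward that rate only while $\theta$ lies within the range of the nearly optimal points. The resulting bound (Theorem~\ref{thm:main}) holds on every compact convex set, never exceeds $\sum_iR^i_{\min}$, and can be smaller by a factor of order $\sqrt T$. From it we derive a bound for shrinking widths that is tight, up to a universal constant, for every profile of widths and gradient magnitudes. We also obtain fast rates under unknown growth conditions. The cost is computational: the algorithm keeps the cumulative loss function and solves convex programs over its sublevel sets.

\subsection{Background and notation}

The feasible set $F\subset\R^n$ is compact and convex. Its projection onto coordinate $i$ is $[a_i,b_i]$, and $D_i=b_i-a_i$. We discard coordinates with $D_i=0$. On round $t$ the algorithm plays $x_t\in F$ and is then given a convex function $f_t:\R^n\to\R$. Let $g_t$ be a subgradient of $f_t$ at $x_t$. As usual, each algorithm's bound is stated in terms of its own gradients. Write
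\[
L_t=\sum_{s\le t}f_s,\qquad
R_t(u)=\sum_{s\le t}f_s(x_s)-L_t(u),\qquad
\Regret_t=\max_{u\in F}R_t(u),
\]
with $L_0=R_0=0$. We bound the \emph{peak regret} $\rho=\max_{0\le t\le T}\Regret_t$. Our algorithms do not know $T$.

For $\eps\ge0$, the \emph{near-optimal set} after round $t$ is
\[
F_t(\eps)=\{u\in F: L_t(u)\le \min_F L_t+\eps\}.
\]
Let $J_{t,i}(\eps)$ be the smallest interval containing the $i$th coordinate of every point of $F_{t-1}(\eps)\cup F_t(\eps)$. Define
\begin{equation}\label{eq:gamma}
\Gamma(\eps)=\sum_{i=1}^n\int_{a_i}^{b_i}
\Big(\sum_{t\le T:\ \theta\in J_{t,i}(\eps)}g_{t,i}^2\Big)^{1/2}d\theta,
\qquad
\eps^*=\sup\{\eps\ge0:\eps\le\Gamma(\eps)\}.
\end{equation}
We call $\eps^*$ the \emph{critical level}. If every interval is all of $[a_i,b_i]$, then $\Gamma(\eps)=\sum_iR^i_{\min}$. Hence $\eps^*\le\sum_iR^i_{\min}$ always. Our main result is an algorithm with $\rho\le\eps^*$.

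\section{Motivations}

We first explain why the width of the feasible set can be the wrong scale for a learning rate, and why better tuning of gradient descent does not solve the problem.

\subsection{A motivating application}

Suppose a linear model is trained online with hinge loss or absolute loss. After many examples, the cumulative loss confines the weight of a frequent feature to a short interval, while the weight of a rare feature remains uncertain. If the labels are noisy, the gradients do not become small, so \eqref{eq:old} keeps growing like $\sqrt T$. The individual losses are piecewise linear, so bounds for strongly convex or exp-concave losses do not apply. The useful information is in the shape of $L_t$, and \eqref{eq:gamma} measures that shape directly.

\subsection{Tradeoffs in one dimension}

Gradient descent with rate $\eta$, started within distance $W$ of the comparator, has regret at most $W^2/(2\eta)+\frac\eta2\sum_tg_t^2$ \cite{zinkevich}. The best rate and the resulting bound are both proportional to $W$. If $f_t(x)=|x-c|$ on every round, with $c\in F$, then $F_t(\eps)$ has width at most $2\eps/t$. One would like to use this width as $W$.

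The difficulty is that a distant point cannot be discarded for good, because later losses may make it optimal. It can, however, be ignored for as long as our regret against it is negative. If $R_T(u)>0$, there is a last time $s$ with $R_s(u)\le0$, and it suffices to control the regret against $u$ after time $s$. We therefore need an algorithm that competes with each point from the moment that point overtakes it, and pays nothing for the point before then.

\subsection{A bad example for non-increasing learning rates}

The critical level can be far below the regret of gradient descent, even when the rates are chosen in hindsight.

\begin{theorem}\label{thm:bad}
There is a family of linear problems on $[0,1]$, with $|g_t|\le1$, on which $\eps^*\le300$, while follow-the-leader and projected gradient descent with any non-increasing learning rates both have peak regret $\Omega(\sqrt T)$.
\end{theorem}

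\begin{proof}
Fix an integer $m\ge1$. The losses are $f_t(x)=g_tx$, with gradients in five phases:
\begin{enumerate}\itemsep0pt
\item one round of $\frac1{2m}$, followed by $m^2$ pairs $(-\frac1m,\frac1m)$;
\item $4m$ rounds of $+1$;
\item $m^2$ pairs $(-1,+1)$;
\item $4m$ rounds of $+1$;
\item $16m$ rounds of $-1$.
\end{enumerate}
Thus $T=\Theta(m^2)$, and the point $0$ always has zero loss. Follow-the-leader loses $1/m$ on each pair of phase 1, so its peak regret is at least $m$.

Gradient descent has non-negative loss on every pair and on every round with a positive gradient. Let $\eta$ be its rate on the last round of phase 3. Each pair of that phase follows a round with gradient $+1$, and so costs at least $\min\{1,\eta\}$. If $\eta\ge1/(160m)$, the regret after phase 3 is at least $m/160$. Otherwise, during the last $20m$ rounds the iterate stays within $1/8$ of its position $x$ at the start of phase 4. If $x\ge1/4$, the regret after phase 4 is at least $m/2$. If $x<1/4$, the total loss is at least $-6m$, whereas the point $1$ has total loss at most $1-8m$. In every case the peak regret is $\Omega(m)$.

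To bound $\Gamma(\eps)$ for $\eps\ge1$, we treat the phases separately, using subadditivity of the square root. Let $S_t=\sum_{s\le t}g_s$. Phase 1 contributes at most $\sqrt3$. In phase 3 we have $S_{t-1},S_t\ge3m$, so $J_{t,1}(\eps)\subseteq[0,\eps/(3m)]$ and the contribution is at most $\eps/2$.

For the remaining phases, fix $\theta\in(0,1)$ and put $h=\eps/\min\{\theta,1-\theta\}\ge2$. Then $\theta\in J_{t,1}(\eps)$ requires $\min\{|S_{t-1}|,|S_t|\}\le h$. This holds on at most $2h+2\le3h$ rounds of each of the three phases. Integrating $\sqrt{9h}$ over $\theta$ gives $6\sqrt{2\eps}$. Hence $\Gamma(\eps)\le\sqrt3+\eps/2+6\sqrt{2\eps}$, which is less than $\eps$ for $\eps\ge300$.
\end{proof}

\section{Improved Regret Bounds using Localized Learning Rates}

We begin with an update for a single variable in $[0,1]$. We then run a copy of it for each value of each coordinate, and couple the copies by a projection.

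\subsection{A better update in one dimension}

Suppose the current point is $p\in[0,1]$, the past squared gradients sum to $V$, and the new gradient is $g$. Before projecting, we move to
\begin{equation}\label{eq:step}
y(p,V,g)=\frac12+\frac{\sqrt V\,(p-\frac12)-g/2}{\sqrt{V+g^2}},
\end{equation}
with $y=p$ if $V=g=0$. This is a gradient step combined with a contraction toward the midpoint, as in the stabilized mirror descent of Fang et al.~\cite{fang}. To analyze it, let
\[
\psi(v)=1-v+v^2,\qquad
\ell(p,v)=\psi(v)-(v-p)^2=1-p^2+(2p-1)v .
\]

\begin{lemma}\label{lem:step}
For $p,v\in[0,1]$, $V\ge0$ and $g\in\R$, we have $0\le\ell(p,v)\le1$ and
\[
\sqrt V\,\ell(p,v)+g(p-v)\le\sqrt{V+g^2}\,\psi(v).
\]
\end{lemma}

\begin{proof}
The function $\ell(p,\cdot)$ is affine, with endpoint values $1-p^2$ and $1-(1-p)^2$. This gives the first claim. Put $d=(v-p)^2$. Since $|v-p|\le\max\{v,1-v\}$,
\[
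\psi(v)^2-\ell(p,v)^2-d=d\,\big(2\psi(v)-1-d\big)=d\,\big(v^2+(1-v)^2-d\big)\ge0 .
\]
The second claim now follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{A per-threshold learning rate}

A \emph{profile} is a tuple $p=(p_1,\dots,p_n)$ of measurable functions $p_i:[a_i,b_i]\to[0,1]$, identified up to null sets. It represents the point $X(p)$ with coordinates $a_i+\int p_i(\theta)\,d\theta$. One can read $p_i(\theta)$ as a fractional answer to the question of whether coordinate $i$ should exceed $\theta$. A point $u\in F$ is represented by the profile $\chi^u_i(\theta)=\mathbf 1\{\theta<u_i\}$.

For a nonempty compact convex set $K\subseteq F$, let $\widehat K$ be the set of profiles $p$ such that $X(p)\in K$ and, for every $i$,
\[
p_i(\theta)=1\ \text{ for }\theta<\min_{u\in K}u_i,
\qquad
p_i(\theta)=0\ \text{ for }\theta>\max_{u\in K}u_i .
\]
The set $\widehat K$ is convex and contains $\chi^u$ for every $u\in K$. Algorithm~\ref{alg} uses the sets
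\begin{equation}\label{eq:K}
K_t=F_t\big(\max\{\Regret_t,0\}\big).
\end{equation}
The set $K_t$ is known after round $t$, and it contains every $u\in F$ with $R_t(u)>0$.

\begin{algorithm}[ht]
\caption{Localized per-coordinate gradient descent}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} feasible set $F$ and any $x_1\in F$.
\STATE Set $K_0=F$, $V_{0,i}\equiv0$ and $p_{1,i}\equiv(x_{1,i}-a_i)/D_i$.
\FOR{$t=1,2,\dots$}
\STATE Play $x_t=X(p_t)$. Observe $f_t$ and $g_t$, and form $K_t$ by \eqref{eq:K}.
\STATE Let $J_{t,i}$ be the smallest interval containing the $i$th coordinates of $K_{t-1}\cup K_t$.
\STATE Set $\tilde g_{t,i}(\theta)=g_{t,i}\mathbf 1\{\theta\in J_{t,i}\}$ and $V_{t,i}(\theta)=V_{t-1,i}(\theta)+\tilde g_{t,i}(\theta)^2$.
\STATE Set $y_{t,i}(\theta)=y\big(p_{t,i}(\theta),V_{t-1,i}(\theta),\tilde g_{t,i}(\theta)\big)$, using \eqref{eq:step}.
\STATE Choose $p_{t+1}\in\widehat K_t$ to minimize $\norm{p-y_t}_t^2$, where $\norm{z}_t^2=\sum_i\int\sqrt{V_{t,i}(\theta)}\,z_i(\theta)^2\,d\theta$.
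\ENDFOR
\end{algorithmic}
\end{algorithm}

The last step is a finite-dimensional problem. The endpoints of the projections of $K_1,\dots,K_t$ cut $[a_i,b_i]$ into at most $2t+1$ cells. By induction, $V_{t,i}$ and $y_{t,i}$ are constant on each cell. Averaging a profile over cells preserves membership in $\widehat K_t$ and does not increase the objective. So a minimizer exists among profiles that are constant on cells, and we always choose such a minimizer. It solves a convex program in at most $n(2t+1)$ variables.

The next theorem strengthens \eqref{eq:old} in three ways: (\emph{i}) a threshold pays for a gradient only when it lies in $J_{t,i}$; (\emph{ii}) the leading constant is $1$; and (\emph{iii}) neither improvement requires $F$ to be a box.

\begin{theorem}\label{thm:main}
For every compact convex $F$, every sequence of convex losses and every $T$, the peak regret of Algorithm~\ref{alg} satisfies
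\begin{equation}\label{eq:main}
\rho\le\sum_{i=1}^n\int_{a_i}^{b_i}
\Big(\sum_{t\le T:\ \theta\in J_{t,i}}g_{t,i}^2\Big)^{1/2}d\theta .
\end{equation}
Consequently,
\[
\Regret_T\le\rho\le\eps^*\le\sum_{i=1}^nR^i_{\min}.
\]
\end{theorem}

\begin{proof}
For $u\in F$ and $t\ge0$, define
\[
Q_t(u)=\sum_i\int\sqrt{V_{t,i}}\;\ell(p_{t+1,i},\chi^u_i)\,d\theta .
\]
We first show that
\begin{equation}\label{eq:round}
f_t(x_t)-f_t(u)\le Q_t(u)-Q_{t-1}(u)\qquad\text{for all }u\in K_t .
\end{equation}
For a profile $p$, let
\[
\Delta(p)=\sum_i\int\Big[\sqrt{V_{t,i}}\,\psi(p_i)
-\sqrt{V_{t-1,i}}\,\ell(p_{t,i},p_i)-\tilde g_{t,i}\,(p_{t,i}-p_i)\Big]d\theta .
\]
By Lemma~\ref{lem:step}, $\Delta(p)\ge0$ for every profile. Completing the square shows that $\Delta(p)$ equals $\norm{p-y_t}_t^2$ plus a constant. Since $p_{t+1}$ minimizes this quadratic over the convex set $\widehat K_t$, and $\chi^u\in\widehat K_t$,
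\[
\Delta(\chi^u)\ge\Delta(p_{t+1})+\norm{\chi^u-p_{t+1}}_t^2\ge\norm{\chi^u-p_{t+1}}_t^2 .
\]
By the definition of $\ell$, this rearranges to
\[
\sum_i\int\tilde g_{t,i}\,(p_{t,i}-\chi^u_i)\,d\theta\le Q_t(u)-Q_{t-1}(u).
\]
Now $p_t\in\widehat K_{t-1}$ and $\chi^u\in\widehat K_t$. So $p_{t,i}$ and $\chi^u_i$ both equal $1$ to the left of $J_{t,i}$, and both equal $0$ to its right. The left-hand side is therefore $g_t\cdot(x_t-u)$, and convexity of $f_t$ gives \eqref{eq:round}.

We may assume $\rho>0$. Choose $\tau\le T$ and $u\in F$ with $R_\tau(u)=\rho$, and let $s$ be the last index in $\{0,\dots,\tau\}$ with $R_s(u)\le0$. For $s<t\le\tau$ we have $R_t(u)>0$, and hence $u\in K_t$. Summing \eqref{eq:round} over these rounds gives
\[
\rho\le R_\tau(u)-R_s(u)\le Q_\tau(u)-Q_s(u).
\]
Let $U_i=\bigcup_{s<t\le\tau}J_{t,i}$. Outside $U_i$ we have $V_{\tau,i}=V_{s,i}$ and $p_{s+1,i}=\chi^u_i=p_{\tau+1,i}$, so the integrands of $Q_\tau(u)$ and $Q_s(u)$ cancel. On $U_i$ we use $0\le\ell\le1$. This yields
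\begin{equation}\label{eq:restricted}
\rho\le\sum_i\int_{U_i}\sqrt{V_{\tau,i}(\theta)}\,d\theta ,
\end{equation}
which implies \eqref{eq:main}.

Finally, $K_t\subseteq F_t(\rho)$ for all $t\le T$, so $J_{t,i}\subseteq J_{t,i}(\rho)$. Thus \eqref{eq:main} gives $\rho\le\Gamma(\rho)$, and so $\rho\le\eps^*$.
\end{proof}

The algorithm can be made cheaper at the expense of some localization. First, $f_t$ can be replaced by any convex lower bound that is exact at $x_t$, since this can only increase regret. The theorem then refers to the near-optimal sets of the replacements. With linear lower bounds, $K_t$ is the intersection of $F$ with a single linear constraint. Second, the proof of \eqref{eq:main} is unchanged if $K_t$ is enlarged to any compact convex subset of $F$. With $K_t=F$, the profiles stay constant, the algorithm stores $O(n)$ numbers, and the bound is $\sum_iR^i_{\min}$.

\section{Additional Improved Regret Bounds}

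We now derive bounds that depend on the widths of the near-optimal sets and not on their positions. It is enough to know these widths at a single level, because convexity limits how quickly the sets expand.

\begin{lemma}\label{lem:scale}
Let $\lambda\ge1$. In any seminorm, the diameter of $F_{t-1}(\lambda\eps)\cup F_t(\lambda\eps)$ is at most $2\lambda-1$ times the diameter of $F_{t-1}(\eps)\cup F_t(\eps)$.
\end{lemma}

\begin{proof}
Let $m$ minimize $L_t$ over $F$. If $u\in F_t(\lambda\eps)$, then $v=m+(u-m)/\lambda$ lies in $F_t(\eps)$ by convexity, and $u=\lambda v-(\lambda-1)m$. The same holds for $t-1$. So the difference of two points of the larger union has the form $\lambda(v-v')-(\lambda-1)(m-m')$, with $v,v',m,m'$ in the smaller union.
\end{proof}

\subsection{Shrinking widths}

For numbers $W_{t,i}\ge0$, define
\[
\I(W)=\sum_{i=1}^n\int_0^\infty\Big(\sum_{t\le T:\ W_{t,i}\ge r}g_{t,i}^2\Big)^{1/2}dr .
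\]
This equals $\sum_iR^i_{\min}$ when $W_{t,i}=D_i$, and $\I(cW)=c\,\I(W)$ for $c>0$.

\begin{theorem}\label{thm:width}
Let $\eps>0$. Suppose that $J_{t,i}(\eps)$ has length at most $W_{t,i}$, that $W_{t,i}$ is non-increasing in $t$, and that $\I(W)\le\eps/4$. Then Algorithm~\ref{alg} has $\rho\le2\,\I(W)$.
\end{theorem}

\begin{proof}
We claim that $\rho\le2\,\I(W')$ whenever $W'$ is non-increasing in $t$ and $|J_{t,i}|\le W'_{t,i}$. Take $u,s,\tau$ as in \eqref{eq:restricted}. For $\theta\in U_i$, let $t'$ be the last round up to $\tau$ with $\theta\in J_{t',i}$. Then $t'>s$, so $u_i\in J_{t',i}$. Hence $|\theta-u_i|\le W'_{t',i}\le W'_{t,i}$ for every $t\le t'$, and
\[
V_{\tau,i}(\theta)\le\sum_{t\le T:\ W'_{t,i}\ge|\theta-u_i|}g_{t,i}^2 .
\]
Integrating on each side of $u_i$ in \eqref{eq:restricted} proves the claim.

Suppose that $\rho=\lambda\eps$ with $\lambda\ge1$. Since $J_{t,i}\subseteq J_{t,i}(\rho)$, Lemma~\ref{lem:scale} allows $W'=(2\lambda-1)W$. The claim gives $\rho\le(\lambda-\frac12)\eps$, a contradiction. So $\rho<\eps$, and the claim applies with $W'=W$.
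\end{proof}

\subsection{Growth of the cumulative loss}

Strong convexity is one way for near-optimal sets to shrink. The following result assumes only that they do shrink. The algorithm knows none of the parameters.

\begin{corollary}\label{cor:growth}
Let $\alpha\in(0,1)$ and $E>0$. Suppose that for all $1\le t\le T$ and all $i$:
\begin{itemize}\itemsep0pt
\item $\max_Ff_t-\min_Ff_t\le E$ and $\sum_{s\le t}g_{s,i}^2\le\sigma_i^2t$;
\item for every $\eps\ge E$, the width of $F_t(\eps)$ in coordinate $i$ is at most $w_i(\eps/t)^\alpha$.
\end{itemize}
Put $A=\sum_iw_i\sigma_i$ and $Z=\sum_{t\le T}t^{-1/2-\alpha}$. Then Algorithm~\ref{alg} has $\rho\le E+(8AZ)^{1/(1-\alpha)}$. In particular, with constants depending only on $\alpha$,
\[
\rho\le E+
\begin{cases}
O\big(A^{\frac1{1-\alpha}}\,T^{\frac{1-2\alpha}{2-2\alpha}}\big)&\text{if }\alpha<1/2,\\
O\big(A^2\log^2(eT)\big)&\text{if }\alpha=1/2,\\
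O\big(A^{\frac1{1-\alpha}}\big)&\text{if }\alpha>1/2.
\end{cases}
\]
\end{corollary}

\begin{proof}
For $\eps\ge E$ we have $F_{t-1}(\eps)\subseteq F_t(\eps+E)\subseteq F_t(2\eps)$. So we may take $W_{t,i}=w_i(2\eps/t)^\alpha$. Setting $W_{T+1,i}=0$ and summing by parts,
\[
\I(W)\le\sum_i\sum_{t\le T}(W_{t,i}-W_{t+1,i})\,\sigma_i\sqrt t
=\sum_i\sigma_i\sum_{t\le T}W_{t,i}\big(\sqrt t-\sqrt{t-1}\big)
\le(2\eps)^\alpha AZ .
\]
This is at most $\eps/4$ when $\eps=\max\{E,\frac12(8AZ)^{1/(1-\alpha)}\}$. Theorem~\ref{thm:width} then gives $\rho\le\eps/2$.
\end{proof}

As an example, take bounded linear losses on the unit ball of $\ell_q^n$, with $q>2$. Suppose the dual norm of $\sum_{s\le t}g_s$ is at least $ct$ for all $t$. If $u,v\in F_t(\eps)$, their midpoint has norm at least $1-\eps/(ct)$. Clarkson's inequality,
\begin{equation}\label{eq:clarkson}
\Big\|\frac{u+v}2\Big\|_q^q+\Big\|\frac{u-v}2\Big\|_q^q\le\frac{\norm u_q^q+\norm v_q^q}2,
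\end{equation}
then gives $\norm{u-v}_q\le2(q\eps/(ct))^{1/q}$. So $\alpha=1/q$, and for fixed $n,q,c$ the regret is $O(T^{\frac{q-2}{2(q-1)}})$. This halves the exponent in the bound for follow-the-leader under the same assumption \cite{kerdreux}.

When $\alpha=1/2$, restarts remove one logarithm. After each round $t_0=2^j$, reset every $V_{t_0,i}$ to zero, set the profile to $\chi^m$ for a minimizer $m$ of $L_{t_0}$, and use $\Regret_t-\Regret_{t_0}$ in \eqref{eq:K}. Our proofs used only two facts about time $0$, namely $R_0\le0$ and $p_1\in\widehat K_0$. They therefore apply to $R_t-\Regret_{t_0}$ on the rounds in $(t_0,2t_0]$. On those rounds we may take $W_{t,i}=w_i\sqrt{2\eps/t_0}$, which gives $\I(W)\le2A\sqrt\eps\le\eps/4$ for $\eps=\max\{E,64A^2\}$. The total regret is $O((E+A^2)\log(eT))$. We do not claim the bound of Theorem~\ref{thm:main} for this restarted variant.

\subsection{Matrix preconditioners and fluctuating widths}

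If we accept a larger constant, a second algorithm localizes other forms of preconditioning and does not need monotone widths.

Let a point be a tuple $x=(X_1,\dots,X_n)$ of matrices, with gradients $(G_{t,1},\dots,G_{t,n})$. For $K\subseteq F$, let $K^i$ be its projection onto block $i$, and let $\diam_iK$ be the diameter of $K^i$ in operator norm. Extend the definition of $\I$ by
\[
\I(W)=\sum_{i=1}^n\int_0^\infty\tr\Big[\Big(\sum_{t\le T:\ W_{t,i}\ge r}G_{t,i}G_{t,i}^\top\Big)^{1/2}\Big]dr .
\]
Blocks of size $1\times1$ give per-coordinate rates. A single row vector gives a global rate and Euclidean widths. A single column vector gives full-matrix AdaGrad \cite{dhs}, and a general matrix gives one-sided Shampoo \cite{xie}.

Write $\norm X_H^2=\tr(X^\top HX)$. For each block $i$ and each integer $k$, the algorithm keeps a \emph{copy} consisting of matrices $Y$ and $V$, both initially zero, and puts $H=\sqrt2\,2^{-k}V^{1/2}$. The sets $K_t$ are defined by \eqref{eq:K}. Copy $(i,k)$ is \emph{active} on round $t$ if $2^{k-1}<\diam_iK_{t-1}\le2^k$. Round $t$ has three steps.
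\begin{enumerate}\itemsep0pt
\item In each active copy, replace $Y$ by a nearest point of $K^i_{t-1}$ in $\norm\cdot_H$.
\item Play a point $x_t\in K_{t-1}$ that minimizes the sum of $\norm{X_i-Y}_H^2$ over active copies.
\item In each active copy, add $G_{t,i}G_{t,i}^\top$ to $V$, recompute $H$, and set $Y=X_{t,i}-H^+G_{t,i}$, where $H^+$ is the pseudoinverse.
\end{enumerate}

\begin{theorem}\label{thm:matrix}
Let $\eps>0$. Suppose that $\diam_i\big(F_{t-1}(\eps)\cup F_t(\eps)\big)\le W_{t,i}$ for all $t\le T$ and all $i$, and that $\I(W)\le\eps/14$. Then this algorithm has $\rho\le7\,\I(W)$.
\end{theorem}

\begin{proof}
Let $W'_{t,i}=\diam_i(K_{t-1}\cup K_t)$. It suffices to show that $\rho\le7\,\I(W')$, because Lemma~\ref{lem:scale} then finishes the argument as in Theorem~\ref{thm:width}.

Choose $u=(U_1,\dots,U_n)$, $s$ and $\tau$ as in the proof of Theorem~\ref{thm:main}. Since $x_{s+1}\in K_s$ and $u\in K_{s+1}$, duality of the operator and trace norms bounds the regret on round $s+1$ by
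\[
\sum_iW'_{s+1,i}\tr\big[(G_{s+1,i}G_{s+1,i}^\top)^{1/2}\big]\le\I(W').
\]

For $s+2\le t\le\tau$ we have $u\in K_{t-1}$. A block with no active copy then has $X_{t,i}=U_i$. In an active copy, the columns of $G_{t,i}$ lie in the range of the updated $H$, so after step 3
\begin{equation}\label{eq:ogd}
\langle G_{t,i},X_{t,i}-U_i\rangle
=\tfrac12\norm{X_{t,i}-U_i}_H^2-\tfrac12\norm{Y-U_i}_H^2+\tfrac12\tr(G_{t,i}^\top H^+G_{t,i}).
\end{equation}

We telescope using the sum over copies of $\frac12\norm{Y-U_i}_H^2$. A copy enters this sum just after step 1 of its first active round in $[s+2,\tau]$. At that moment $Y,U_i\in K^i_{t-1}$, so its term is at most $\frac124^k\tr H$. Later uses of step 1 do not increase the sum, and neither does replacing the active $Y$'s by the $X_{t,i}$ of step 2. Both operations are projections onto convex sets that contain the comparator. The matrix square root is operator monotone, so recomputing $H$ increases $\frac12\norm{X_{t,i}-U_i}_H^2$ by at most $\frac124^k$ times the increase in $\tr H$.

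As in \cite{dhs}, concavity of $V\mapsto\tr V^{1/2}$ shows that $\tr(G^\top(V^{1/2})^+G)$, evaluated after the update, is at most twice the increase in $\tr V^{1/2}$. Summing \eqref{eq:ogd}, the regret on rounds $s+2,\dots,\tau$ is therefore at most
\[
\sum_{i,k}\Big(\frac{4^k}2\tr H_{i,k}+\frac{2^k}{\sqrt2}\tr V_{i,k}^{1/2}\Big)
=\sqrt2\sum_{i,k}2^k\tr V_{i,k}^{1/2},
\]
where $H_{i,k}$ and $V_{i,k}$ are the final matrices of copy $(i,k)$. Every round on which this copy is active has $W'_{t,i}>2^{k-1}$. So $2^{k-2}\tr V_{i,k}^{1/2}$ is at most the part of the $i$th integral in $\I(W')$ over $r\in[2^{k-2},2^{k-1}]$. Altogether, $\rho\le(1+4\sqrt2)\,\I(W')\le7\,\I(W')$.
\end{proof}

\section{Lower Bounds}

We show that the constant in Theorem~\ref{thm:main}, the integral in Theorem~\ref{thm:width} and the exponents in Corollary~\ref{cor:growth} cannot be improved. We use Khintchine's inequality in the form $\E|\sum_t\xi_tc_t|\ge(\frac12\sum_tc_t^2)^{1/2}$, where the $\xi_t$ are independent uniform signs \cite{szarek}.

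\subsection{The leading constant}

\begin{theorem}
If $c<1$, no algorithm on $[0,1]$ guarantees $\Regret_T\le c\,(\sum_{t\le T}g_t^2)^{1/2}$ for all $T$ and all linear losses.
\end{theorem}

\begin{proof}
On the gradients $-1,-1,\dots$, the guarantee gives $\sum_{t\le T}(1-x_t)\le c\sqrt T$ for all $T$. So $x_t>c$ for some $t$. Replace the gradient of that round by $G>0$. The regret against $0$ is then at least $Gx_t-t$, which exceeds $c\sqrt{G^2+t}$ for large $G$. For the expected regret of a randomized algorithm, apply the same argument to $\E x_t$.
\end{proof}

\subsection{Every profile of widths}

In the next construction, the prescribed gradients appear on $T$ \emph{main} rounds. Additional \emph{padding} rounds, with negligible squared gradients, shape the cumulative loss.

\begin{theorem}\label{thm:lower}
Let $F=[0,1]^n$. Fix magnitudes $\gamma_{t,i}\ge0$, widths $W_{t,i}\in(0,1]$ that are non-increasing in $t\le T$, and $\eps,\delta>0$. There is a random sequence of convex losses, independent of the algorithm, with the following properties.
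\begin{enumerate}\itemsep0pt
\item Main round $t$ is linear, with $|g_{t,i}|=\gamma_{t,i}$.
\item From just before main round $t$ onward, the $i$th coordinates of all near-optimal sets at level $\eps$ lie in one interval of length $W_{t,i}$.
\item In each coordinate, the squared gradients of the padding rounds sum to at most $\delta$.
\item Every algorithm has expected regret at least $\I(W)/23$, where $\I(W)$ is computed from the main rounds.
\end{enumerate}
\end{theorem}

For large $\eps$, Theorem~\ref{thm:width} bounds the regret of Algorithm~\ref{alg} on this sequence by $2\,\I(W)+2n\sqrt\delta$. To see this, give each padding round the widths of the preceding main round, or width $1$ if there is none.

\begin{proof}
Let $g_{t,i}=\xi_{t,i}\gamma_{t,i}$ with independent uniform signs. Define $k=k(t,i)\ge1$ by $4^{-k}<W_{t,i}\le4^{1-k}$. Let $S_{k,i}$ and $B_{k,i}$ be the sums of $g_{t,i}$ and of $\gamma_{t,i}^2$ over the main rounds with $k(t,i)=k$. Put $I_{1,i}=[0,\frac14]$. Let $I_{k+1,i}$ be the leftmost quarter of $I_{k,i}$ if $S_{k,i}\ge0$, and the rightmost quarter otherwise. Since $k(t,i)$ is non-decreasing in $t$, the interval $I_{k(t,i),i}$ depends only on signs drawn before main round $t$.

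Before main round $t$, insert $N$ padding rounds with loss
\[
\frac MN\sum_i\dist\big(x_i,I_{k(t,i),i}\big).
\]
At any later time, moving $x_i$ a distance $d$ to the nearest point of $I_{k(t,i),i}$ lowers the total loss of these rounds by $Md$. It raises no other padding loss, because the intervals are nested. It raises the total loss of the main rounds by at most $\Lambda d$, where $\Lambda=\sum_{t,i}\gamma_{t,i}$. So for $M>\Lambda$, near-optimal points have their $i$th coordinate within $\eps/(M-\Lambda)$ of that interval. This gives property 2 for large $M$. Property 3 holds once $N\ge TM^2/\delta$.

Any algorithm has expected loss zero on main rounds and non-negative loss on padding rounds. Take $u_i\in\bigcap_kI_{k,i}$, so that $u$ has zero padding loss. If $c_{k,i}$ is the midpoint of $I_{k,i}$, then $\E[S_{k,i}c_{k,i}]=0$ and $S_{k,i}(c_{k,i}-u_i)\ge4^{-k-1}|S_{k,i}|$. The expected regret is therefore at least $\sum_{i,k}4^{-k-1}\sqrt{B_{k,i}/2}$. On the other hand, subadditivity of the square root gives $\I(W)\le\sum_{i,k}4^{1-k}\sqrt{B_{k,i}}$. Property 4 follows because $16\sqrt2<23$.
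\end{proof}

\subsection{The growth exponents}

\begin{theorem}
Let $0<\alpha<1/2$. Among one-dimensional problems that satisfy the assumptions of Corollary~\ref{cor:growth} with $E=3$, $\sigma_1=2$ and $w_1=3$, every algorithm has worst-case expected regret at least $\frac14T^{\frac{1-2\alpha}{2-2\alpha}}$.
\end{theorem}

\begin{proof}
Let $q=1/\alpha$, $F=[-1,1]$ and $f_t(x)=\xi_tx+|x|^q/q$. The bounds on the range and the gradients are immediate. If $u,v\in F_t(\eps)$, comparison with their midpoint and \eqref{eq:clarkson} give $\frac tq|\frac{u-v}2|^q\le\eps$. Hence $|u-v|\le2(q\eps/t)^\alpha\le3(\eps/t)^\alpha$.

Any algorithm has non-negative expected loss. With $S=\sum_t\xi_t$,
\[
\min_FL_T=-(1-\alpha)\,|S|^{\frac1{1-\alpha}}\,T^{-\frac\alpha{1-\alpha}}.
\]
The inequalities of Jensen and Khintchine give $\E|S|^{1/(1-\alpha)}\ge\frac12T^{1/(2-2\alpha)}$, and the theorem follows.
\end{proof}

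Multiplying these losses by $c$ multiplies the regret by $c$ and $A$ by $c^{1-\alpha}$. So the power of $A$ in Corollary~\ref{cor:growth} is also correct.

\section{Related Work}\label{sec:related}

The bound \eqref{eq:old} is due to Streeter and McMahan \cite{sm}. Bounds of this form hold on general convex sets \cite{ms,dhs}, for general regularizers \cite{op}, and for matrix preconditioners \cite{dhs,xie,jiang}. The telescoping argument inside Theorem~\ref{thm:matrix} is the usual one from this literature. None of these bounds uses the widths of near-optimal sets.

On a box, the constant $1$ without localization is implicit in earlier work. It follows from the standard analysis of regret matching \cite{hm}, applied to the two endpoints of each side. It also corresponds to Os\k{e}kowski's sharp inequality $\E|M_T|\le2\,\E[M]_T^{1/2}$ for martingales \cite{osekowski}; see \cite{frs} for the general link between such inequalities and regret. The idea of ignoring actions whose regret is negative appears in regret matching and in NormalHedge \cite{cfh}. Projection onto sublevel sets is familiar from level methods in batch optimization \cite{lnn}.

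The fixed point in \eqref{eq:gamma} is modeled on localized complexities in statistics \cite{bbm}. The closest online precedent we know is the work of Rakhlin et al.~\cite{rss}. They bound regret by a sum of complexities of shrinking sets, such as the sets of points that could still become optimal under some continuation of the losses. Our sets are determined by the regret already incurred, require no knowledge of which future losses are possible, and may move or grow again. To our knowledge, the localized bounds of Theorems~\ref{thm:main}, \ref{thm:width} and \ref{thm:matrix} are new.

Universal algorithms adapt to unknown curvature \cite{metagrad,asgari}. The fast rates we know for them assume either curvature of individual losses or a stochastic condition \cite{kge}. Shrinking domains give fast rates under growth conditions in stochastic optimization \cite{jn}. Follow-the-leader has fast rates on curved feasible sets \cite{huang,kerdreux}, and it can be combined with a worst-case algorithm \cite{flipflop,huang}. Tsuchiya and Ito \cite{ti} obtain the exponent $\frac{q-2}{2(q-1)}$ on $q$-uniformly convex sets, up to logarithmic factors, for stochastic losses. Corollary~\ref{cor:growth} gives that exponent for individual sequences and without logarithmic factors. Many of these earlier methods need only gradients and are much cheaper than Algorithm~\ref{alg}. We do not know whether a bound like Theorem~\ref{thm:main} can be attained at their cost.

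\begin{thebibliography}{99}\small\itemsep0pt
\bibitem{asgari} K. Asgari. Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190, 2026.
\bibitem{bbm} P. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. \emph{Annals of Statistics}, 33, 2005.
\bibitem{cfh} K. Chaudhuri, Y. Freund and D. Hsu. A parameter-free hedging algorithm. In \emph{NIPS}, 2009.
\bibitem{flipflop} S. de Rooij, T. van Erven, P. Gr\"unwald and W. Koolen. Follow the leader if you can, hedge if you must. \emph{JMLR}, 15, 2014.
\bibitem{dhs} J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 12, 2011.
\bibitem{fang} H. Fang, N. Harvey, V. Portella and M. Friedlander. Online mirror descent and dual averaging: keeping pace in the dynamic case. \emph{JMLR}, 23, 2022.
\bibitem{frs} D. Foster, A. Rakhlin and K. Sridharan. Online learning: sufficient statistics and the Burkholder method. In \emph{COLT}, 2018.
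\bibitem{hm} S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica}, 68, 2000.
\bibitem{huang} R. Huang, T. Lattimore, A. Gy\"orgy and C. Szepesv\'ari. Following the leader and fast rates in online linear prediction: curved constraint sets and other regularities. \emph{JMLR}, 18, 2017.
\bibitem{jiang} R. Jiang, Z. Mhammedi, M. Mohri and A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.
\bibitem{jn} A. Juditsky and Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. \emph{Stochastic Systems}, 4, 2014.
\bibitem{kerdreux} T. Kerdreux, A. d'Aspremont and S. Pokutta. Projection-free optimization on uniformly convex sets. In \emph{AISTATS}, 2021.
\bibitem{kge} W. Koolen, P. Gr\"unwald and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. In \emph{NIPS}, 2016.
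\bibitem{lnn} C. Lemar\'echal, A. Nemirovskii and Y. Nesterov. New variants of bundle methods. \emph{Mathematical Programming}, 69, 1995.
\bibitem{ms} H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. In \emph{COLT}, 2010.
\bibitem{op} F. Orabona and D. P\'al. Scale-free online learning. \emph{Theoretical Computer Science}, 716, 2018.
\bibitem{osekowski} A. Os\k{e}kowski. Two inequalities for the first moments of a martingale, its square function and its maximal function. \emph{Bulletin of the Polish Academy of Sciences, Mathematics}, 53, 2005.
\bibitem{rss} A. Rakhlin, O. Shamir and K. Sridharan. Relax and localize: from value to algorithms. arXiv:1204.0870, 2012.
\bibitem{sm} M. Streeter and H. B. McMahan. Less regret via online conditioning. arXiv:1002.4862, 2010.
\bibitem{szarek} S. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Mathematica}, 58, 1976.
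\bibitem{ti} T. Tsuchiya and S. Ito. Fast rates in stochastic online convex optimization by exploiting the curvature of feasible sets. In \emph{NeurIPS}, 2024.
\bibitem{metagrad} T. van Erven, W. Koolen and D. van der Hoeven. MetaGrad: adaptation using multiple learning rates in online learning. \emph{JMLR}, 22, 2021.
\bibitem{xie} S. Xie, T. Wang, S. Reddi, S. Kumar and Z. Li. Structured preconditioners in adaptive optimization: a unified analysis. In \emph{ICML}, 2025.
\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
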